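# Tight Limits of Own-Bid Incentives in Differentially Private Traffic Offload Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A government must recruit at least $Q$ of $N$ passengers to switch to public transport, and the list of recruits is public. The efficient auction of Niu and Clark for this task computes each winner's incentive from her own bid alone. We determine how well auctions of this form can perform. We assume unit offloads, net costs in $[0,1)$, one payment schedule for all passengers, truthfulness in expectation, and individual rationality.

The least worst-case welfare loss is $Q(N-Q)/(N-Q+kQ)$, where $k$ is an explicit function of the privacy requirement. The formula is accurate to within $1$ without privacy, where $k=N/Q$, and under local privacy. Under $\epsilon$-differential privacy it is accurate to within $O(1)$, for fixed $\epsilon$ and $Q/N$ bounded away from one. When $Q/N\le 1/(1+e^\epsilon)$, our auction is optimal up to $O(1)$ among all $\epsilon$-differentially private auctions, whatever their payments. We also show that an auction of this form must sometimes over-recruit if a passenger's bid affects her chance of selection, and we find the least expected excess exactly.

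## I. Introduction

Paying drivers to take public transport relieves congestion. The government has to learn who can switch cheaply, and a passenger's cost of switching says much about her private life. Niu and Clark [1] model the task as a reverse auction with a demand constraint and a differentially private set of winners.

Their efficient design has an unusual feature. The incentive [1, Eq. (11)] is a function of the winner's own bid. We call such a function a *tariff*. Under a tariff, a passenger knows when she bids what she will be paid if selected, and her payment discloses nothing further about anyone else. The design is claimed to be truthful and individually rational, with welfare loss $O(\ln Q)$ [1, Lemma 1].

In this paper, we ask what any truthful auction with a tariff can achieve. The difficulty is that one fixed schedule must give correct incentives against every profile of competing bids, while the demand is met at each profile.

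Let $\rho=Q/N$ and $\eta=e^{-\epsilon}$, where $\eta=0$ stands for no privacy. Define

$$
\Phi(k)=\frac{Q(1-\rho)}{1-\rho+k\rho},\qquad
k_{\rm loc}=\frac{1+\eta\rho}{\eta+\rho},\qquad
k_{\rm cen}=\min\Big\{\frac1\eta,\ \frac{1-\eta+\eta\rho}{\rho}\Big\}.
\tag{1}
$$

Our contributions are listed below. Unless stated otherwise, they assume unit offloads, net costs in $[0,1)$, and a tariff common to all passengers.

- We characterize the truthful selection rules. For tariffs that always pay above cost, and any covering constraint, we decide which tariffs can be implemented without privacy or with local privacy.
- We find the least over-procurement that a tariff requires. It is zero only for a flat payment. It follows that Algorithm 2 of [1] cannot be both truthful and individually rational.
- We prove that the optimal worst-case loss is within $1$ of $\Phi(k_{\rm loc})$ with local privacy or no privacy. Under $\epsilon$-differential privacy it is $\Phi(k_{\rm cen})+O(1)$, for fixed $\epsilon$ and $\rho$ bounded away from one. A tariff with two payment levels attains each bound.
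- For fixed $\epsilon$ and fixed $\rho\le1/2$, we prove that the optimal private loss with unrestricted payments is $\Phi(e^\epsilon)+o(N)$. In this range, a common tariff is asymptotically free if and only if $\rho\le1/(1+e^\epsilon)$.

Section II reviews related work, and Section III gives the model. Section IV proves the lower bounds, and Section V gives matching designs. Section VI evaluates the bounds, and Section VII concludes.

## II. Related Work

McSherry and Talwar [2] brought differential privacy to mechanism design. Huang and Kannan [3] made the exponential mechanism truthful, using payments that depend on all bids. They also proved order-optimal trade-offs for matchings and spanning trees. Hsu et al. [4] showed that a differentially private public assignment precludes near-optimal welfare, and turned to joint differential privacy. Our Theorem 3(c) is a sharp form of that observation for the present problem. The lower bounds for private top-$k$ selection in [5], [6] concern a different model, in which one person affects every score.

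With independent costs from a known prior, own-bid payments are no obstacle to Bayesian truthfulness, since the interim payment can be assigned to the winner [7]. We require dominant strategies. Akbarpour and Li [8] show that no revenue-optimal auction in which only the winner pays is static, strategy-proof and credible. Their static credible auction is the first-price auction, which has own-bid payments. Garimidi, Neuder and Roughgarden [9] bound the social cost of proportional procurement rules, whose truthful payments use all bids. We know of no earlier tight bounds for truthful randomized procurement with own-bid payments.

Several of our tools are borrowed. Lemma 1 starts from Myerson's envelope argument [7]. Theorem 2 is a multiplicative analogue of the failure of budget balance in Groves mechanisms [10], and of its optimal repair [11], [12]. Theorem 1 uses the idea that a private channel with two inputs is a degraded randomized response [13]. For $Q=\lambda=1$, the integral in (5) is the permute-and-flip selection probability [14]. Algorithm 2 builds on priority sampling [15].

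## III. Problem Formulation

In this section, we describe the auction, the incentives, and the privacy requirements.

### A. Problem Overview

We consider the two-way setting of [1] for one origin-destination (OD) pair and one time step. Each of $N$ passengers can supply one unit of offload, which is worth $1$. The demand is an integer $Q$ with $1\le Q<N$.

Passenger $i$ has inconvenience cost $1+c_i$, where the *net cost* $c_i\in[0,1)$ is private. This is the regime in which the demand constraint binds. If every cost were below the value of the offload, selecting everyone would be optimal. Incentives are also stated net of $1$.

An auction maps the bids to a random set $X$ of winners. It is *feasible* if $|X|\ge Q$ with probability one at every profile. Let $x_i(\mathbf c)=\Pr(i\in X)$ at profile $\mathbf c$. We write $x_i(c,\mathbf b)$ when $i$ bids $c$ and the others bid $\mathbf b$. The *welfare loss* is

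$$
L=\sup_{\mathbf c}\Big\{\sum_i c_ix_i(\mathbf c)-\mathrm{OPT}(\mathbf c)\Big\},
$$

where $\mathrm{OPT}(\mathbf c)$ is the least net cost of meeting the demand.

### B. Own-Bid Incentives

**Definition 1.** An auction has *tariffs* $r_1,\dots,r_N:[0,1)\to\mathbb R$ if a winner $i$ who bid $c$ receives $r_i(c)$ and losers receive nothing. The tariff is *common* if all $r_i$ are equal. The auction is *truthful* if

$$
x_i(c,\mathbf b)\,(r_i(c)-c)\ge x_i(c',\mathbf b)\,(r_i(c')-c)\qquad\text{for all } i,c,c',\mathbf b .
$$

It is *individually rational* if the left side is always nonnegative.

**Definition 2.** A tariff is *regular* if

$$
r(c)=c+\frac{U(c)}{f(c)},\qquad U(c)=u_0+\int_c^1 f(y)\,dy,
$$

where $u_0\ge0$ and $f:[0,1)\to(0,1]$ is nonincreasing with $f(0)=1$. We call $f$ its *shape* and $a=\inf f$ its *floor*.

### C. Notions of Privacy

An auction is *$(\epsilon,\delta)$-differentially private* if $\Pr(X\in E)\le e^\epsilon\Pr(X'\in E)+\delta$ for every event $E$, whenever $X$ and $X'$ arise from profiles that differ in one bid. We take $\epsilon>0$ and omit $\delta$ when it is zero. With tariffs, a passenger keeps this guarantee even if the adversary also sees all other passengers' payments.

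An auction is *$\epsilon$-locally private* if the passengers independently turn their bids into messages, and $X$ is a randomized function of the messages. The law $R_i^c$ of passenger $i$'s message under bid $c$ must satisfy $\eta R_i^c\le R_i^{c'}$ for all $c,c'$. This restricts the selection only. For $\eta=0$ it is no restriction, so our statements on local privacy include the case of no privacy.

## IV. Limits of Own-Bid Incentives

In this section, we first characterize the truthful auctions. We then bound their over-procurement and their welfare loss.

### A. Structure of Truthful Auctions

**Lemma 1.**

*(i) An auction with regular tariffs of shapes $f_i$ is truthful and individually rational if and only if*

$$
x_i(c,\mathbf b)=f_i(c)\,x_i(0,\mathbf b)\qquad\text{for all } i,c,\mathbf b. \tag{2}
$$

*(ii) In a truthful, individually rational auction with arbitrary tariffs, each passenger has a function $f_i:[0,1)\to[0,1]$ for which (2) holds, except at one value of $c$ at most.*

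*(iii) If that auction is feasible and its tariff is common, the tariff is regular.*

*Proof.* Fix $i$, and put $w(c)=r_i(c)-c$ and $u_{\mathbf b}(c)=x_i(c,\mathbf b)w(c)$. Under truthfulness, $u_{\mathbf b}$ is a supremum of affine functions with slopes in $[-1,0]$, and $-x_i(c,\mathbf b)$ is a subgradient at $c$. Hence $u_{\mathbf b}$ is Lipschitz, $x_i(\cdot,\mathbf b)$ is nonincreasing, and $u_{\mathbf b}'=-x_i(\cdot,\mathbf b)$ almost everywhere.

Suppose that $w>0$ on $[0,d)$, and that a positive Lipschitz function $U$ satisfies $U'=-U/w$ almost everywhere on this interval. The function $u_{\mathbf b}$ solves the same equation, so $u_{\mathbf b}/U$ is constant. Therefore

$$
x_i(\cdot,\mathbf b)\ \text{ is a multiple of }\ U/w\ \text{ on } [0,d),\ \text{ for every }\mathbf b. \tag{3}
$$

For (i), applying (3) to the function $U$ of Definition 2 gives (2). Conversely, under (2), a passenger with cost $c$ who bids $c'$ obtains $x_i(0,\mathbf b)\,[U(c')+f_i(c')(c'-c)]$. By convexity of $U$, this is at most her truthful utility $x_i(0,\mathbf b)U(c)$, which is nonnegative.

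For (ii), suppose $x_i(d,\mathbf b_0)>0$. Individual rationality gives $r_i(d)\ge d$. Truthfulness then gives $u_{\mathbf b_0}(c)\ge x_i(d,\mathbf b_0)(d-c)>0$ for $c<d$. So (3) applies with $U=u_{\mathbf b_0}$, and (2) holds on $[0,d)$ with

$$
f_i(c)=\frac{x_i(c,\mathbf b_0)}{x_i(0,\mathbf b_0)}=\frac{w(0)}{w(c)}\exp\Big(-\int_0^c\frac{dy}{w(y)}\Big). \tag{4}
$$

This function is positive and nonincreasing, and it depends only on the tariff. Let $\bar c$ be the supremum of all such $d$, or $0$ if there are none, and set $f_i=0$ on $[\bar c,1)$. Then (2) holds for $c\ne\bar c$.

For (iii), feasibility at the profile $(d,\dots,d)$ supplies a suitable $i$ and $\mathbf b_0$ for every $d<1$. So (4) defines a shape $f$ on all of $[0,1)$. The function $U=fw$ is positive and satisfies $U'=-f$, as Definition 2 requires. ∎

The next result allows any covering constraint. Let $\mathcal F$ be a nonempty family of sets of passengers that is closed under taking supersets. This covers unequal public offloads, and several OD pairs with public locations. Let $P$ be the convex hull of the indicator vectors of $\mathcal F$, and put

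$$
T(a)=\frac{\max\{a-\eta,0\}}{1-\eta a}.
$$

**Theorem 1.** *Let $\eta\in[0,1)$, and fix regular tariffs with floors $a_1,\dots,a_N$. There is a truthful $\epsilon$-locally private auction with these tariffs that always selects a member of $\mathcal F$ if and only if $(T(a_1),\dots,T(a_N))\in P$.*

*Proof.* Suppose the auction exists, and fix $d<1$. By local privacy,

$$
R_i^+=\frac{R_i^0-\eta R_i^d}{1-\eta},\qquad R_i^-=\frac{R_i^d-\eta R_i^0}{1-\eta}
$$

are probability measures. Let every $j\neq i$ draw her message from $R_j^-$, and let $g$ be the probability that $i$ is selected when she uses $R_i^0$.

Selection probabilities are affine in each passenger's message law. By (2), her probability under $R_i^d$ is therefore $f_i(d)g$. Under $R_i^+$ it is $(1-\eta f_i(d))g/(1-\eta)$, which cannot exceed $1$. Under $R_i^-$ it is thus

$$
\frac{(f_i(d)-\eta)\,g}{1-\eta}\le T(f_i(d)).
$$

Now let every passenger use $R_i^-$. Since $R_i^-\le R_i^d/(1-\eta)$, the selected set still lies in $\mathcal F$ almost surely, so its vector of marginals lies in $P$. The set $P$ is upward closed within the unit cube, and hence contains $(T(f_i(d)))_i$. Letting $d\to1$ proves necessity.

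For sufficiency, write $t_i=T(a_i)$. Draw a member of $\mathcal F$ with marginals $t_i$, independently of the bids, and add every passenger whose message is $1$. A passenger with $a_i<\eta$ or $a_i=1$ always sends $0$. She is never selected or always selected, respectively, and satisfies (2). Any other passenger sends $1$ with the probability $y_i(c)$ defined by

$$
t_i+(1-t_i)\,y_i(c)=f_i(c)\,\frac{1+\eta t_i}{1+\eta},
$$

and sends $0$ otherwise. The left side is her selection probability, so (2) holds. Since $a_i=(t_i+\eta)/(1+\eta t_i)$, we have $\eta/(1+\eta)\le y_i(c)\le1/(1+\eta)$. This gives local privacy. ∎

For a common tariff and the constraint $|X|\ge Q$, the condition reads $T(a)\ge\rho$, that is, $a\ge1/k_{\rm loc}$. For example, the tariff $r(c)=c+w$ with a fixed markup $w>0$ has shape $e^{-c/w}$. Without privacy, it can be implemented if and only if $w\ge1/\ln(N/Q)$.

### B. Over-Procurement

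For $a\in[\rho,1]$, $\lambda\in[1,2/(1+a)]$ and $\mathbf z\in[a,1]^N$, define

$$
p_i(\mathbf z)=\frac{Q\,z_i}{1-(1-\lambda a)^N}\int_0^\lambda\prod_{j\ne i}(1-sz_j)\,ds. \tag{5}
$$

**Lemma 2.** *We have $0\le p_i(\mathbf z)\le1$ and*

$$
\sum_ip_i(\mathbf z)=Q\,\frac{1-\prod_j(1-\lambda z_j)}{1-(1-\lambda a)^N}\ \ge\ Q .
$$

*Proof.* The integral in (5) is affine in each $z_j$. At a vertex of $[0,1]^{N-1}$ with $m$ ones, it equals $(1-(1-\lambda)^{m+1})/(m+1)\ge0$. Hence $p_i\ge0$.

For $0\le s\le\lambda$ we have $|1-sz_j|\le1-sa$. The integral is therefore at most $(1-(1-\lambda a)^N)/(aN)$, which gives $p_i\le\rho/a\le1$.

The identity follows by integrating the derivative of $\prod_j(1-sz_j)$. The last inequality follows from $|1-\lambda z_j|\le1-\lambda a$. ∎

We turn marginals into a set by *systematic sampling* [16]. Lay half-open intervals of lengths $p_i$ end to end, and select those that meet a uniformly shifted copy of the integers. The resulting set has marginals $p_i$, and its size is $\sum_ip_i$ rounded up or down.

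**Theorem 2.** *Fix a common regular tariff with floor $a\ge\rho$, and let $\theta=(1-a)/(1+a)$. Over all feasible truthful auctions with this tariff, with no privacy requirement,*

$$
\min\ \sup_{\mathbf c}\ \big(\mathbb E|X|-Q\big)=\frac{2Q\,\theta^N}{1-\theta^N}.
$$

*Proof.* Use (5) with $z_i=f(c_i)$ and $\lambda=2/(1+a)$, so that $1-\lambda a=\theta$. These marginals satisfy (2). By Lemma 2, their sum lies between $Q$ and $Q(1+\theta^N)/(1-\theta^N)$. This proves the upper bound.

For the lower bound, fix $d<1$ and put $v=f(d)$. For a set $A$, let $x_i(A)$ be the selection probability when the members of $A$ bid $0$ and the rest bid $d$. By (2), $x_i(A)=v\,x_i(A\cup\{i\})$ for $i\notin A$. Pairing these sets gives

$$
\sum_A(-v)^{|A|}x_i(A)=0\qquad\text{for every } i.
$$

Write $\sum_ix_i(A)=Q+e(A)$ with $0\le e(A)\le\bar e$, where $\bar e$ is the auction's worst expected excess. Summing over $i$ yields

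$$
Q(1-v)^N=-\sum_A(-v)^{|A|}e(A)\le \bar e\;\frac{(1+v)^N-(1-v)^N}{2}.
$$

Letting $d\to1$, so that $v\to a$, completes the proof. ∎

**Corollary 1.** *Suppose a truthful, individually rational auction with a common tariff always selects exactly $n$ passengers, where $1\le n<N$. Then no passenger's bid affects her own selection probability.*

*Proof.* Take $Q=n$. By Lemma 1(iii) and Theorem 1 with $\eta=0$, the tariff is regular with $a\ge\rho$. Theorem 2 forces $\theta=0$, so $f\equiv1$ in (2). ∎

**Remark 1.** The results so far do not involve welfare, so they hold on any bounded interval of costs after rescaling. With unit offloads and $N\ge Q+2$, Algorithm 2 of [1] draws a fixed number of winners, fewer than $N$, and strictly favors lower bids. By Corollary 1, no common tariff makes it truthful and individually rational. Hence [1, Lemma 1] does not hold as stated. The argument does not apply to Algorithm 1 of [1], whose payments use all bids.

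### C. Welfare Loss

**Theorem 3.** *Consider a feasible auction. In (a), (b) and (d), assume that it is truthful and individually rational.*

*(a) If it has a common tariff and is $\epsilon$-locally private, then $L\ge\Phi(k_{\rm loc})-1$. In particular, with a common tariff and no privacy,*

$$
L\ge \frac{Q(N-Q)}{2N-Q}-1 .
$$

*(b) If it has a common tariff and is $(\epsilon,\delta)$-differentially private, then $L\ge\Phi(k_{\rm cen})-\delta Q-1$.*

*(c) If it is $(\epsilon,\delta)$-differentially private, with any payments, then $L\ge\Phi(e^\epsilon)-\delta Q-1$.*

*(d) If it has tariffs, not necessarily common, and $N>3Q$, then*

$$
L\ge\frac Q2\Big(1-\sqrt{\frac{Q}{N-2Q}}\Big)-1 .
$$

All four parts use the following lemma.

**Lemma 3.** *Let $d\in(0,1)$, $k\ge1$ and $\delta\in[0,1]$. Suppose that, in a feasible auction, a group of $n\ge Q$ passengers satisfies $x_i(0,\mathbf b)\le k\,x_i(d,\mathbf b)+\delta$ for all $\mathbf b$. Then*

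$$
\frac Ld\ \ge\ (1-\delta)\frac{Q(n-Q)}{n-Q+kQ}-1 .
$$

*Proof.* Let $A$ be a uniformly random set of $Q-1$ group members. Let $i$ be uniform among the other $m=n-Q+1$ members. Put $y=\mathbb E\,x_i(A)$, in the notation of the proof of Theorem 2.

At profile $A$ the optimum is $d$, so $L/d\ge my-1$.

At profile $A\cup\{i\}$ the optimum is $0$. Given this set, $i$ is a uniformly random member of it. On average, at most $Q(ky+\delta)$ winners therefore have cost $0$, so $L/d\ge Q(1-\delta-ky)$.

Adding the two bounds with weights $kQ$ and $m$ eliminates $y$:

$$
\frac Ld\ge\frac{(1-\delta)Qm-kQ}{m+kQ}.
$$

The claim follows because $m/(m+kQ)$ increases with $m$. ∎

*Proof of Theorem 3.* For (a), (b) and (c), we apply Lemma 3 with $n=N$ and let $d\to1$. Part (c) follows with $k=e^\epsilon$. For (a), Lemma 1 and Theorem 1 give $1/a\le k_{\rm loc}$, and we take $k=k_{\rm loc}$ and $\delta=0$.

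For (b), at the profile $(d,\dots,d)$ some passenger is selected with probability $y\ge\rho$. By (2), bidding $0$ raises this to $y/f(d)$. Apply differential privacy to the event that she wins and to its complement:

$$
\frac1{f(d)}\le\min\Big\{\frac1\eta+\frac\delta y,\ \ \eta+\frac{1-\eta+\eta\delta}{y}\Big\}\le k_{\rm cen}+\frac\delta\rho .
$$

So Lemma 3 applies with $k=k_{\rm cen}+\delta/\rho$ and no additive term. Since $|\Phi'(k)|\le\rho Q$ for $k\ge1$, we obtain (b).

For (d), put $t=\sqrt{Q/(N-2Q)}$. Choose $d$ outside the finitely many exceptional values in Lemma 1(ii).

Suppose first that some $Q$ passengers have $f_i(d)\le t$. Give them cost $d$, and give the others a cost tending to $1$. In expectation at most $tQ$ of the former are selected, so $L\ge(1-d)(1-t)Q$.

Otherwise, Lemma 3 applies with $n=N-Q$, $k=1/t$ and $\delta=0$. It gives $L\ge dQ/(1+t)-1\ge d(1-t)Q-1$. Letting $d\to1/2$ proves (d). ∎

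For $N=2Q$, part (a) gives $L\ge Q/3-1$ even without privacy. The realized loss never exceeds $N$, so this also rules out a loss of $O(\ln Q)$ with probability tending to one.

## V. Optimal Incentive Designs

In this section, we match parts (a), (b) and (c) of Theorem 3 in turn.

### A. The Two-Level Tariff

For $a\in(0,1]$, the *two-level tariff* is

$$
r(c)=\begin{cases}(1+a)/2,&c\le1/2,\\ 1,&c>1/2.\end{cases}
$$

It is regular, with shape $1$ on the *low* bids $c\le1/2$ and shape $a$ on the *high* bids. The next lemma bounds the cost of selecting in proportion to this shape. It allows unequal offloads $q_i>0$, with $c_i$ the net cost per unit and $\rho=Q/\sum_iq_i<1$.

**Lemma 4.** *Let $1\le k\le1/\rho$. Let $\omega(c)=k$ for $c\le1/2$ and $\omega(c)=1$ otherwise, and put*

$$
m=\frac{\sum_iq_i\,\omega(c_i)\,c_i}{\sum_iq_i\,\omega(c_i)}.
$$

*Then $Qm-\mathrm{OPT}(\mathbf c)\le\Phi(k)$.*

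*Proof.* Put $\nu=(1-\rho)/\rho$ and $\ell=\nu/(\nu+k)=\Phi(k)/Q$. Note that $k\le1+\nu$. Let $m_0$ be the mean cost of the cheapest $Q$ units, allowing fractions, so that $Qm_0\le\mathrm{OPT}$. We must show $m-m_0\le\ell$, and we may assume $m>\ell$.

The function $h(c)=\omega(c)(c-m)$ satisfies $\sum_iq_ih(c_i)=0$. It is bounded above by $H=\max\{1-m,\ k(1/2-m)\}$. Let $\bar h\ge h$ be affine. Bounding $h$ by $\bar h$ on the cheapest $Q$ units and by $H$ on the rest gives

$$
0\le\bar h(m_0)+\nu H. \tag{6}
$$

Suppose $m\ge1/2$, so that $H=1-m$. Take $\bar h(c)=sc-km$ with $s=1+2m(k-1)$. This dominates $h$ on low costs because $s\ge k$, and on high costs because $(s-1)c\ge(k-1)m$. By (6),

$$
s\,m_0\ge km-\nu(1-m)=(k+\nu)(m-\ell).
$$

Since $s\le2k-1\le k+\nu$, we obtain $m_0\ge m-\ell$.

Suppose $m<1/2$. Take $\bar h(c)=k(c-m)$. By (6) and $m>\ell$,

$$
m-m_0\le\max\{\nu(1-\ell)/k,\ \nu(1/2-\ell)\}.
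$$

The first term equals $\ell$. The second is at most $\ell$ because $k\le2+\nu$. ∎

For unit offloads we use the lemma as follows. Suppose that $\mathbb E|X|\le Q+1$ at every profile, that passengers at the same level have the same selection probability, and that the probability for low bids is at least $k$ times that for high bids. Moving weight toward low bids only reduces the mean cost, so the expected cost is at most $(Q+1)m$. Hence

$$
L\le\Phi(k)+1. \tag{7}
$$

### B. Design with Local Privacy or No Privacy

> **Algorithm 1.** Locally private selection.
>
> 1. Passenger $i$ reports $z_i=1$ with probability $1/(1+\eta)$ if her bid is low, and with probability $\eta/(1+\eta)$ if it is high. Otherwise she reports $z_i=\rho$.
> 2. Compute $p_i(\mathbf z)$ from (5) with $a=\rho$ and $\lambda=1$.
> 3. Draw $X$ by systematic sampling.
> 4. Pay the winners by the two-level tariff with floor $1/k_{\rm loc}$.

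**Theorem 4.** *For all $1\le Q<N$ and $\eta\in[0,1)$, Algorithm 1 is truthful, individually rational and $\epsilon$-locally private. It selects $Q$ or $Q+1$ passengers, and $L\le\Phi(k_{\rm loc})+1$.*

*Proof.* Step 1 is randomized response, which gives privacy. By Lemma 2,

$$
Q\le\sum_ip_i\le \frac{Q}{1-e^{-Q}}<Q+1 .
$$

The reports are independent and (5) is affine in each of them. Hence $x_i=p_i(\bar{\mathbf z})$ with $\bar z_j=\mathbb Ez_j$. The mean $\bar z_j$ is $(1+\eta\rho)/(1+\eta)$ for a low bid and $(\eta+\rho)/(1+\eta)$ for a high bid. The ratio of these is $k_{\rm loc}$, so (2) holds.

Let $i$ be a low bidder and $j$ a high bidder. Their integrands in (5) are products of nonnegative factors, and they differ only in the factor $1-s\bar z_j\ge1-s\bar z_i$. Thus $x_i\ge k_{\rm loc}\,x_j$, and (7) applies. ∎

Without privacy, this loss is below $Q/2+1$. By Theorem 3(d), when $N\ge4Q$, personalized tariffs can save at most $O(Q\sqrt\rho+1)$.

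The upper bound extends to unequal offloads.

**Proposition 1.** *Let the offloads $q_i\in(0,1]$ be public, with total $W\ge Q+1$, and let $\rho=Q/W$. Measure costs and tariffs per unit. Some truthful, individually rational, $\epsilon$-locally private auction with a common tariff always procures at least $Q$ units and has $L\le\Phi(k_{\rm loc})+5$.*

*Proof.* Put $Q'=Q+1$ and $\rho'=Q'/W$. Use steps 1 and 4 of Algorithm 1 with $\rho'$ in place of $\rho$, and let $k'$ be the resulting value of $k_{\rm loc}$. Define

$$
Z=\sum_jq_jz_j,\qquad D_i=\rho'q_i+\sum_{j\ne i}q_jz_j,\qquad p_i=\frac{Q'z_i}{D_i}.
$$

Since $Q'\le D_i\le Z\le D_i+1$, we have $p_i\le1$ and $Q'\le\sum_iq_ip_i\le Q'+1$.

The vector $p$ is a convex combination of points of the cube that have the same weighted sum and at most one fractional coordinate. Draw such a point and round that coordinate without bias. This preserves the marginals and procures at least $Q$ units. As $D_i$ does not depend on $z_i$, (2) holds.

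The numbers $\mathbb E[Q'/D_i]$ lie within a factor $1+1/Q'$ of one another. The expected cost is therefore at most $(1+1/Q')(Q'+1)m\le Qm+4$, with $m$ as in Lemma 4 for $k'$. Finally, $k_{\rm loc}/(1+1/Q)\le k'\le k_{\rm loc}$ and $|d\Phi/d\ln k|\le Q/4$. Hence $\Phi(k')\le\Phi(k_{\rm loc})+1/4$. ∎

### C. Design with Differential Privacy

For $0<\eta<1$ we have $k_{\rm loc}<k_{\rm cen}$, so matching Theorem 3(b) requires access to the raw bids. We use priority sampling and keep its threshold secret. Its marginals miss (2) by an exponentially small amount. An extra winner, added rarely, removes the error.

Algorithm 2 uses the parameters $\alpha=(1+K/N)/k_{\rm cen}$ and $\xi=N^{-2}$. The constant $K$ is chosen in the proof of Theorem 5.

> **Algorithm 2.** Corrected priority sampling.
>
> 1. Set $z_i=1$ for a low bid and $z_i=\alpha$ for a high bid.
> 2. Draw independent $V_i$, uniform on $[0,1/z_i]$. Redraw all of them until at least $Q$ are at most $1$. Let $Y$ consist of the $Q$ passengers with the smallest $V_i$.
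> 3. For one unconditioned draw, let $\sigma$ be the probability of a redraw, and let $M_i=|\{j\ne i:V_j\le1\}|$. Compute
> $$g_i=\mathbb E\Big[\frac{Q\,\mathbf 1\{M_i\ge Q-1\}}{M_i+1}\Big],\quad x_i^0=\frac{z_ig_i}{1-\sigma},\quad x_i=\frac{(z_i+\xi)g_i}{1+\xi g_i},\quad \gamma_i=\frac{x_i-x_i^0}{1-x_i^0}.$$
> 4. Independently of $Y$, let $I=\{i\}$ with probability $\gamma_i$, and $I=\emptyset$ with the remaining probability. Select $X=Y\cup I$.
> 5. Pay the winners by the two-level tariff with floor $(\alpha+\xi)/(1+\xi)$.

Step 3 involves only sums of two binomial variables, so it takes polynomially many arithmetic operations.

**Theorem 5.** *Fix $\epsilon\in(0,\infty)$ and $\bar\rho<1$. There are $K$ and $N_0$ such that, for all $N\ge N_0$ and $1\le Q\le\bar\rho N$, Algorithm 2 is well defined, truthful, individually rational and $\epsilon$-differentially private. It selects $Q$ or $Q+1$ passengers, and $L\le\Phi(k_{\rm cen})+O(1)$. All constants depend only on $\epsilon$ and $\bar\rho$.*

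For $N<N_0$, a uniform lottery with the flat tariff $r\equiv1$ already has loss $O(1)$.

Before proving the theorem, we analyze the privacy of $Y$. Integrating over the largest $V_i$ in $Y$ shows that $\Pr(Y=A)=\mu_{\mathbf z}(A)/(1-\sigma)$ for $|A|=Q$, where

$$
\mu_{\mathbf z}(A)=Q\prod_{i\in A}z_i\int_0^1s^{Q-1}\prod_{j\notin A}(1-sz_j)\,ds .
$$

**Lemma 5.** *Let $\rho<\alpha<1$ and $\mathbf z\in\{\alpha,1\}^N$. Raising one $z_j$ from $\alpha$ to $1$ multiplies $\mu_{\mathbf z}(A)$ by a factor between $(1-\rho/\alpha)/(1-\rho)$ and $1/\alpha$.*

*Proof.* If $j\in A$, the factor is $1/\alpha$. Otherwise it is $(1-\bar s)/(1-\alpha\bar s)\le1$, where $\bar s$ is the mean of the density on $[0,1]$ proportional to

$$
s^{Q-1}\prod_{l\notin A\cup\{j\}}(1-sz_l).
$$

Compare this with the density on $[0,1/\alpha]$ proportional to $s^{Q-1}(1-\alpha s)^{N-Q-1}$. The ratio of the first density to the second is nonincreasing, so the first has no larger a mean. The second is the law of a $\mathrm{Beta}(Q,N-Q)$ variable divided by $\alpha$. Hence $\bar s\le\rho/\alpha$. The factor decreases in $\bar s$, which proves the claim. ∎

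*Proof of Theorem 5.* The number $k_{\rm cen}-1$ is bounded below by a positive constant. For any fixed $K$ and large $N$, we therefore have

$$
\eta\le\alpha<1,\qquad \rho/\alpha\le1-\eta(1-\bar\rho). \tag{8}
$$

Until $K$ is chosen, the implied constants rely only on (8) and do not depend on $K$. By (8), $\alpha-\rho\ge\eta^2(1-\bar\rho)$. Hoeffding's inequality then gives $\sigma\le e^{-\Omega(N)}$.

*Estimates for $g_i$.* The variable $M_i$ stochastically dominates a $\mathrm{Binomial}(N-1,\alpha)$ variable, so $\mathbb E[1/(M_i+1)]\le1/(\alpha N)$. Also $M_i\ge Q-1$ with probability at least $1-\sigma$. Hence

$$
\frac1{2N}\le g_i\le\frac\rho\alpha\le1-\eta(1-\bar\rho). \tag{9}
$$

The number $g_i$ does not depend on $z_i$. If another $z_j$ changes, the two versions of $M_i$ can be coupled to differ by at most one. Outside an event of probability $e^{-\Omega(N)}$, both exceed $(\alpha+\rho)N/2\ge\max\{Q,\eta N/2\}$. Together with (9), this shows that $g_i$ changes by a factor $1+O(1/N)$.

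*The extra winner.* If $\sigma$ were zero, step 3 would give exactly $\gamma_i=\xi g_i/(1+\xi g_i)$. By (9), the true value differs from this by $O(\sigma)$, while $\xi g_i\ge1/(2N^3)$. Therefore

$$
\gamma_i=\xi g_i\,\big(1+O(1/N)\big). \tag{10}
$$

The $\gamma_i$ are thus positive and sum to $O(1/N)$, so step 4 is well defined.

*Incentives.* Passenger $i$ is selected with probability $x_i^0+\gamma_i(1-x_i^0)=x_i$. This is $z_i+\xi$ times a function of the other bids. Hence (2) holds exactly for the tariff of step 5.

*Privacy.* By (10), changing one bid changes the probability of each value of $I$, including $\emptyset$, by a factor $1+O(1/N)$. The same holds for the normalizer $1-\sigma$. Together these contribute at most $C/N$ to the log-likelihood ratio of $(Y,I)$, with $C$ independent of $K$.

The two terms in the definition of $k_{\rm cen}$ give, respectively,

$$
\frac1\alpha\le\frac{e^\epsilon}{1+K/N},\qquad
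\frac{1-\rho/\alpha}{1-\rho}\ge\eta+\frac{(1-\eta)K}{N+K}.
$$

By Lemma 5, for $N\ge K$, changing one bid changes $\ln\mu_{\mathbf z}(A)$ by at most $\epsilon-(1-\eta)K/(4N)$. Choose $K\ge4C/(1-\eta)$. Then $(Y,I)$ is $\epsilon$-differentially private, and so is $X$.

*Welfare.* The opponents of a low bidder and those of a high bidder differ, up to order, in one entry of $\mathbf z$. Their values of $g$ therefore agree up to a factor $1+O(1/N)$. So (7) applies with some $k\in[1,k_{\rm cen}]$ satisfying $k=k_{\rm cen}-O(1/N)$. Since $|\Phi'|\le\rho Q$, we obtain $L\le\Phi(k_{\rm cen})+O(1)$. ∎

### D. Comparison with Unrestricted Incentives

We have $k_{\rm cen}=e^\epsilon$ exactly when $\rho\le1/(1+e^\epsilon)$. In that range, Theorems 3(c) and 5 show that Algorithm 2 is optimal up to $O(1)$ among all $\epsilon$-differentially private auctions. For fixed $\rho\in(1/(1+e^\epsilon),1/2]$, the next result shows that a common tariff costs an additional $\Theta(N)$.

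**Proposition 2.** *Fix $\epsilon\in(0,\infty)$ and $\rho\in(0,1/2]$. If payments may depend on all bids, there is a feasible, truthful, individually rational, $\epsilon$-differentially private auction with $L\le\Phi(e^\epsilon)+o(N)$.*

*Proof.* Put $h=N^{-1/8}$ and add independent noise, uniform on $[0,h]$, to each bid. The average distribution function $F$ of the perturbed bids is $(1/h)$-Lipschitz.

Set aside $\lceil N^{3/4}\rceil$ random passengers, who are never selected. Evaluate their empirical distribution function on a grid of $O(N^{1/4})$ points in $[0,2]$ with spacing at most $h^2$. Laplace noise of scale $O(N^{-1/2})$ makes this vector $\epsilon$-differentially private. Let $\tau$ be the grid point whose noisy value is closest to $\rho$.

Let $A$ be the set of remaining passengers whose perturbed bids are at most $\tau$. Each member of $A$ independently receives a ticket with probability $1/(1+\eta)$. Each other remaining passenger receives one with probability $\eta/(1+\eta)$. Order the remaining passengers at random, with ticket holders first, and select the first $Q$.

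Each bid enters only through the noisy vector or only through its own ticket, so the selection is $\epsilon$-differentially private. Each $x_i(\cdot,\mathbf b)$ is nonincreasing. Paying a winner who bid $c$ the amount $c+\int_c^1x_i(y,\mathbf b)\,dy\,/\,x_i(c,\mathbf b)$ is therefore truthful and individually rational [7].

By Hoeffding's inequality, the Laplace tail bound and a union bound, the following holds with probability $1-o(1)$, uniformly in the bids. At every grid point, both the noisy value and the empirical distribution function of the remaining passengers are within $h$ of $F$. In that case $|A|=Q+O(hN)$, and the total cost of $A$ is at most $\mathrm{OPT}+O(hN)$.

Up to $o(N)$, there are then $Q/(1+\eta)$ tickets inside $A$ and $\eta(N-Q)/(1+\eta)$ outside it, again with probability $1-o(1)$. Their sum is at least $Q-o(N)$ because $\rho\le1/2$. The expected number of winners outside $A$ is thus

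$$
Q\,\frac{\eta(N-Q)}{Q+\eta(N-Q)}+o(N)=\Phi(e^\epsilon)+o(N).
$$

Each of them has net cost below $1$, which proves the bound. ∎

## VI. Numerical Illustration

We evaluate the bounds for $N=50{,}000$, the population size used in [1], and $Q=10{,}000$. The table lists the leading term $\Phi(k)/Q$ of the optimal loss per unit of demand. The entries are computed from (1) and are not simulations. A lottery that ignores the bids loses $0.800$.

| $e^\epsilon$ | Any payments, differential privacy | Common tariff, differential privacy | Common tariff, local privacy |
|---|---|---|---|
| 2 | 0.667 | 0.667 | 0.718 |
| 4 | 0.500 | 0.500 | 0.632 |
| 16 | 0.200 | 0.457 | 0.509 |
| $\infty$ | 0 | 0.444 | 0.444 |

Up to $e^\epsilon=4$, privacy accounts for the whole leading term, and a tariff adds nothing to it. Beyond that point the tariff becomes the obstacle. Giving up privacy altogether then lowers the loss only from $0.500$ to $0.444$.

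## VII. Conclusions

We studied traffic offload auctions that pay each winner according to her own bid. For unit offloads and a common tariff, we found the least over-procurement exactly. We also found the least worst-case welfare loss, to within $1$ with local privacy or no privacy, and to within $O(1)$ under differential privacy with fixed $\epsilon$ and $Q/N$ bounded away from one. For fixed $Q/N$ this loss is linear in $Q$, so no such auction achieves a logarithmic guarantee. The exact loss for personalized tariffs, and for a prescribed vector of unequal offloads, remains open.
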